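# Locating unseen features: a phase transition for Coulomb priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In an extended feature allocation model, dependence among labels can indicate where unseen features lie, such as the trees missed by repeated forest surveys. We measure this information by the area that must be searched to find a fixed proportion of the missing trees. Detection probabilities are taken to be i.i.d. and independent of the locations. For determinantal priors with a translation-invariant kernel whose spectral density is almost everywhere below one, a fixed fraction of the forest must be searched, however many surveys are made. We then treat the two-dimensional Coulomb gas on a torus, at every inverse temperature $\beta$ and with any additional smooth, nonnegative, finite-range pair potential. Suppose that $m$ of $N$ trees are missing, that both numbers are known, and that $N/m\to\infty$. The optimal area per missing tree is $(N/m)^{1-\beta/4+o(1)}$ for $\beta<4$, diverges subpolynomially for $\beta=4$, and stays bounded for $\beta>4$. For $\beta\le4$ we determine its logarithm up to $o(\sqrt{\log(N/m)})$.

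## 1. Introduction

### 1.1 Background and motivation

Beraha, Camerlenghi and Ghilotti (2025) introduced feature allocation models whose labels and probabilities form a general point process. One of their applications extends a question of Ord (1978): after several incomplete surveys of a forest, where are the unrecorded trees? They answer with a map of the posterior intensity under a Gaussian determinantal prior (Lavancier et al., 2015). They do not study how accurate such a map can be. As surveys accumulate, the missing trees become rare, and their gaps compete with many gaps that occur naturally. It is not evident that any repulsive prior can tell the two apart.

The closest results we know are of three kinds.

First, rigidity theory concerns the *number* of missing points. In the Ginibre process, the points outside a given disc determine how many lie inside (Ghosh and Peres, 2017). Its reduced Palm laws at different locations are nevertheless equivalent (Osada and Shirai, 2016). Conditional laws of determinantal processes are described by Bufetov and Qiu (2017) and, under random thinning, by Claeys and Glesner (2023).

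Second, Bufetov (2019) proved that the sine process with one point removed remains a uniqueness set for the Paley–Wiener space. This can be read as a qualitative failure to locate one missing point on the line.

Third, Gaussian fluctuations of the planar Coulomb gas at all temperatures were established by Leblé and Serfaty (2018), Bauerschmidt et al. (2019) and Serfaty (2023). Lambert, Leblé and Zeitouni (2024) showed that the maximum of its potential grows as $\beta^{-1/2}\log N$. A removed particle should leave a peak of height $\frac12\log N$, so their theorem suggests a special role for $\beta=4$.

None of these works determines the area needed to find missing points.

### 1.2 Our contributions

Theorem 1 shows that the usual determinantal priors improve on blind search by at most a constant factor, uniformly in the number of surveys and the size of the forest. It covers translation-invariant kernels with spectral density almost everywhere below one, including the most repulsive Gaussian kernel.

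Our main result, Theorem 2, shows that long-range repulsion behaves differently. For the Coulomb gas on a torus with a vanishing proportion of missing trees, the gain over blind search diverges. A bounded area per missing tree suffices exactly when $\beta>4$. For $\beta<4$ we find the exact exponent and its Gaussian correction, and at $\beta=4$ the answer is governed by the maximum of a Brownian motion. The theorem covers every regime from one missing tree to an arbitrarily slowly vanishing proportion. Its conclusions are unchanged by smooth, nonnegative, finite-range interactions.

The proof tests a candidate location by contracting the observed forest towards it and measuring the energy released. The resulting statistic has a quadratic expansion at every temperature, with no use of determinantal formulas or free energy expansions. We then show that the contraction removes nearly all information about the location, which makes the test asymptotically optimal.

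Several tools are borrowed. Transport of particles and the stress identity are used in the Coulomb gas papers cited above. Comparing opposite deformations goes back to arguments such as that of Fröhlich and Pfister (1981), and deducing normality from a quadratic likelihood expansion is due to Le Cam (1960). Our moment bound adapts the averaging arguments of Ameur (2021) and Thoma (2024). The lower bound uses the change of reference measure of Polyanskiy et al. (2010). Testing at all scales simultaneously is a standard device for log-correlated fields.

### 1.3 Outline of the paper

Section 2 defines the search problem. Sections 3 and 4 treat determinantal and Coulomb priors, and Section 5 lists open questions. All proofs are in the supplementary material.

## 2. The search for unseen features

### 2.1 Background on point processes

We write $|A|$ for area, $B_r(z)$ for a closed disc, $B_r=B_r(0)$, and $\mu(h)=\int h\,d\mu$. Let $\mathbb T$ be the square torus of side $L=\sqrt N$, with $|x|$ the distance to the origin.

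Suppose $X=(X_1,\dots,X_N)$ has a symmetric, translation-invariant density on $\mathbb T^N$. Then $\xi=\sum_i\delta_{X_i}$ has unit intensity. Its Palm law $\mathsf P^0$ is the law of $X$ given $X_1=0$, and we write $X^!=(X_2,\dots,X_N)$. If $F(z,\xi)\ge0$ is invariant under joint translations, Campbell's formula gives

$$
\pi\,\mathsf E^0F(z,\xi)=\mathsf E\sum_{X_i\in B_1}F(z+X_i,\xi)\le \mathsf E\Big[\xi(B_1)\sup_{B_1(z)}F(\cdot,\xi)\Big].\tag{1}
$$

### 2.2 Model definition

The trees form a point process $\xi$ on a region $\mathbb X$. Their detection probabilities $S_i\in(0,1)$ are i.i.d. and independent of $\xi$. Each of $n$ surveys records tree $i$ independently with probability $S_i$. Thus each tree remains unseen, independently, with probability

$$q_n=\mathsf E(1-S_1)^n\longrightarrow0.$$

Let $\xi'$ be the process of unseen trees. A *search rule* is a measurable region $A\subset\mathbb X$ chosen from the data, possibly at random. Its *yield* is $\mathsf E\xi'(A)/\mathsf E\xi'(\mathbb X)$. For a given area, the yield is maximized by an upper level set of the posterior intensity of $\xi'$. The results below therefore measure the accuracy of the posterior map.

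The detection histories of the observed trees are independent of all locations, so they act only as randomization. In lower bounds we condition on them and regard $A$ as a function of the observed locations.

## 3. The limits of determinantal priors

Let $\mathbb X\subset\mathbb R^2$ be compact with positive area. Let $\xi$ be determinantal on $\mathbb X$ with kernel

$$K(x,y)=\int e^{2\pi i\omega\cdot(x-y)}\hat K(\omega)\,d\omega,\qquad 0\le\hat K\le1,\qquad \rho=\int\hat K\in(0,\infty).$$

**Theorem 1.** *If a search rule has yield at least $\theta$ and always satisfies $|A|\le\gamma|\mathbb X|$, then for every $\varepsilon\in(0,1/2)$,*

$$\sqrt\theta\le\sqrt{\gamma/\varepsilon}+\sqrt{2\rho^{-1}\big|\{\hat K>1-2\varepsilon\}\big|}.$$

*In particular, if $\hat K<1$ almost everywhere and $\theta>0$, then $\gamma\ge c(\theta,\hat K)>0$, uniformly in $n$ and $\mathbb X$.*

When $\sup\hat K<1$, the last conclusion also follows from the bound on conditional intensities of Georgii and Yoo (2005). Theorem 1 includes kernels at the boundary of the parameter range.

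**Example 1.** For the Gaussian kernel $\rho e^{-|x-y|^2/s^2}$ with $\pi\rho s^2\le1$, we have $\rho^{-1}|\{\hat K>1-2\varepsilon\}|\le2\varepsilon/(1-2\varepsilon)$. Taking $\varepsilon=\theta/18$ gives $\gamma\ge\theta^2/72$ for all admissible parameters.

## 4. Locating unseen features via Coulomb priors

### 4.1 The Coulomb prior

Let $g$ be the mean-zero solution of $-\Delta g=2\pi(\delta_0-1/N)$ on $\mathbb T$. Fix $\beta>0$ and a smooth, even, compactly supported function $v\ge0$ on $\mathbb R^2$, neither depending on $N$. Set $\phi=g+v$, and for any finite configuration $y$ define

$$H(y)=\sum_{i<l}\phi(y_i-y_l).$$

The *Coulomb prior* gives $X\in\mathbb T^N$ a density proportional to $e^{-\beta H}$. The potential $v$ models additional competition between neighbours. The case $\beta=2$, $v=0$ is the periodic analogue of the Ginibre ensemble.

We take $N$ as known and condition on the number $m\ge1$ of missing trees. By symmetry we may call them $X_1,\dots,X_m$, and the yield becomes $\mathsf P(X_1\in A)$. The optimal area per missing tree is

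$$\alpha_\theta(N,m)=\inf\{\alpha:\text{ some rule has }|A|\le\alpha m\text{ always, and yield at least }\theta\}.$$

Blind search requires $\alpha=\theta N/m$.

### 4.2 The phase transition

Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Fix $\beta$ and $v$ as above, and $\theta\in(0,1)$. Along any sequence with $1\le m\le N$ and $\lambda:=\log(N/m)\to\infty$:*

*(i) if $\beta<4$, then*
$$\log\alpha_\theta(N,m)=\Big(1-\frac\beta4\Big)\lambda+\Phi^{-1}(\theta)\sqrt{\frac{\beta\lambda}{2}}+o(\sqrt\lambda);$$

*(ii) if $\beta=4$, then*
$$\log\alpha_\theta(N,m)=\Phi^{-1}\Big(\frac{1+\theta}2\Big)\sqrt{2\lambda}+o(\sqrt\lambda);$$

*(iii) if $\beta>4$, then*
$$0<\liminf\alpha_\theta(N,m)\le\limsup\alpha_\theta(N,m)<\infty.$$

**Example 2.** If $S_i\sim\mathrm{Beta}(c_1,c_2)$, then $q_n\asymp n^{-c_1}$. Suppose $n\to\infty$ and $Nq_n\to\infty$, so that $m/(Nq_n)\to1$ in probability. The fraction of the forest to be searched is then

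$$n^{-c_1\min(\beta/4,\,1)+o_{\mathsf P}(1)}.$$

Under the Gaussian determinantal prior it never falls below $\theta^2/72$.

### 4.3 How the forest encodes a missing location

Call a smooth vector field $\psi$ *admissible*, with centre $z$, radii $a\le b\le L/20$ and constant $C_0$, if it is supported in $B_b(z)$ and

$$|D^d\psi(x)|\le C_0\langle x\rangle^{-d-1}\quad(d=0,1,2),\qquad \langle x\rangle:=a+|x-z|.$$

We always take $a$ larger than a constant depending on $\beta,v,C_0$. Then $T_\psi=\mathrm{id}-\psi$ is a diffeomorphism preserving $B_b(z)$. It acts on configurations pointwise. Define

$$
\begin{aligned}
\Lambda_\psi(y)&=\beta\{H(y)-H(T_\psi y)\}+\sum_i\log\det DT_\psi(y_i),\\
G_\psi&=\sum_{i<l}\nabla\phi(X_i-X_l)\cdot\{\psi(X_i)-\psi(X_l)\},\\
\mathcal E(\psi)&=\iint g(x-y)\operatorname{div}\psi(x)\operatorname{div}\psi(y)\,dx\,dy.
\end{aligned}
$$

Fourier expansion gives $0\le\mathcal E(\psi)\le2\pi\|\psi\|_2^2$. A change of variables gives

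$$\mathsf Ee^{\Lambda_\psi(X)}=1,\qquad \mathsf E^0e^{\Lambda_\psi(X)}=\det DT_\psi(0)=1+O(a^{-2})\quad\text{if }\psi(0)=0.\tag{2}$$

**Proposition 1.** *For every admissible $\psi$,*

$$\Lambda_\psi(X)=\beta G_\psi-\frac\beta2\mathcal E(\psi)+R_\psi,\qquad \mathsf E|R_\psi|+\mathsf E^0|R_\psi|\le\frac{C\log(2b/a)}a.\tag{3}$$

*If also $\psi(z)=0$, then*

$$\sum_{X_i\ne z}\{\phi(T_\psi X_i-z)-\phi(X_i-z)\}=\int g(x-z)\operatorname{div}\psi(x)\,dx+R'_\psi,\tag{4}$$

*with $\mathsf E^0|R'_\psi|\le C/a$. The constant $C$ depends only on $\beta,v,C_0$.*

Fix a smooth radial probability density $\chi$ supported in $B_{1/2}$. Put $\chi_r=r^{-2}\chi(\cdot/r)$ and $\eta_r=\chi_r*\chi_r$. For large integers $j$, set

$$a_j=j^{12},\qquad b_j=a_je^j,\qquad r_j=a_jb_j,\qquad \psi_j(x)=\frac{x}{2\pi|x|^2}\int_{B_{|x|}}(\eta_{a_j}-\eta_{b_j}).$$

The map $T_{\psi_j}$ moves one unit of mass from scale $b_j$ to scale $a_j$. Under $\mathsf P^0$, the statistic

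$$\Delta_j=\Lambda_{\psi_j}(X^!)$$

measures the evidence for a missing tree at the origin.

**Proposition 2.** *For all sufficiently large $j$ with $r_j\le L/20$:*

*(i) $\mathsf E^0\Delta_j=\beta j/2+O(1)$;*

*(ii) $\mathsf P^0\{\Delta_j<(\beta/2-\delta)j\}\le C_\delta j^{-11}$ for every $\delta>0$.*

*Moreover, let $J\to\infty$ with $r_J\le L/20$, and put $j(t)=\max(\lceil J^{1/3}\rceil,\lfloor Jt\rfloor)$. Then:*

*(iii) under $\mathsf P^0$, the process $\{\Delta_{j(t)}-\beta j(t)/2\}/\sqrt{\beta J}$, $0\le t\le1$, converges in law in the uniform topology to a standard Brownian motion $\mathsf B$.*

At scale $j$, evidence of about $\beta j/2$ competes with about $e^{2j}$ possible locations. Other missing trees interfere beyond $j\approx\lambda/2$. For $\beta\le4$, the proof shows that $\log\alpha_\theta$ is, up to $o(\sqrt\lambda)$, the $\theta$-quantile of $\max_j(2j-\Delta_j)$ over these scales. The drift changes sign at $\beta=4$. This is the same balance of energy and entropy as in Kosterlitz and Thouless (1973).

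## 5. Discussion

Within the Coulomb family, the rate at which missing trees can be located depends only on the long-range coefficient $\beta$. The local interaction $v$ does not enter it. A prior fitted to reproduce the spacing of neighbours may therefore give a poor account of how well missing trees can be found.

Three questions remain open here. Theorem 1 does not settle kernels with $\hat K=1$ on a set of positive measure. Theorem 2 assumes periodic boundary conditions, known $N$, and detection independent of location. Finally, for $\beta>4$ we do not prove that $\alpha_\theta(N,m)$ converges.

---

# Supplementary material

## Organization of the supplementary material

Section S1 proves Theorem 1. Section S2 collects estimates for the Coulomb prior, and Sections S3 and S4 prove Propositions 1 and 2. Sections S5 and S6 prove the upper and lower bounds of Theorem 2. From Section S2 onwards, $N$ is large, and constants do not depend on $N$, $m$ or the scales.

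## S1. Proof of Theorem 1

Regard $K$ as an operator on $L^2(\mathbb X)$, and put $q=q_n$, $p=1-q$ and $Q=K(I-pK)^{-1}$. The observed configuration $Y$ is determinantal with kernel $pK$. Its Janossy densities are $\det(I+pQ)^{-1}p^k\det[Q(y_i,y_l)]_{i,l\le k}$. The Schur complement

$$Q^Y(x,x')=Q(x,x')-Q(x,Y)Q(Y,Y)^{-1}Q(Y,x')$$

satisfies $0\le Q^Y\le Q$ as an operator. Independent thinning and the ratio of Janossy densities give

$$\mathsf E\xi'(A)=\frac qp\,\mathsf E\sum_{x\in Y}\mathbf 1\{x\in A(Y\setminus x)\}=q\,\mathsf E\int_{A(Y)}Q^Y(x,x)\,dx.$$

Hence $\theta\rho|\mathbb X|\le\mathsf E\|(Q^Y)^{1/2}\mathbf 1_A\|_{\rm HS}^2$. Fredholm's resolvent formula gives

$$\mathsf EQ^Y(x,x')=\frac1{\det(I+pQ)}\sum_{k\ge0}\frac{p^k}{k!}\int_{\mathbb X^k}\det\begin{pmatrix}Q(x,x')&Q(x,y)\\Q(y,x')&Q(y,y)\end{pmatrix}dy=K(x,x'),$$

because $Q(I+pQ)^{-1}=K$.

Let $\Pi$ be the spectral projection of $K$ for $(1-\varepsilon,1]$. Then $(I-\Pi)Q(I-\Pi)\le K/\varepsilon$, so

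$$\|(Q^Y)^{1/2}\mathbf 1_A\|_{\rm HS}\le\|(Q^Y)^{1/2}\Pi\|_{\rm HS}+\sqrt{\rho|A|/\varepsilon}.$$

The first term on the right has mean square $\operatorname{tr}(K\Pi)$.

We bound this trace by Berezin's convexity argument. Let $f(t)=(t-1+2\varepsilon)_+/\varepsilon$, and let $e_i$ be orthonormal eigenfunctions of $K$. The eigenvalues are $\int\hat K|\hat e_i|^2$, and Bessel's inequality gives $\sum_i|\hat e_i|^2\le|\mathbb X|$. By Jensen's inequality,

$$\operatorname{tr}(K\Pi)\le\operatorname{tr}f(K)\le|\mathbb X|\int f(\hat K)\le2|\mathbb X|\,\big|\{\hat K>1-2\varepsilon\}\big|.$$

Minkowski's inequality completes the bound. If $\hat K<1$ almost everywhere, the last measure tends to zero with $\varepsilon$, since $\hat K$ is integrable. ∎

## S2. Some useful results on the Coulomb prior

By scaling, $g(x)=\log(L/|x|)+O(1)$ and $|D^d\phi(x)|\le C|x|^{-d}$ for $d=1,2,3$. For $1\le r\le L/20$, the function $g_r=g*\eta_r$ is positive definite and satisfies

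$$g_r(x)=\log\frac L{r+|x|}+O(1),\qquad|\nabla g_r|\le C/r,\qquad|D^2g_r|\le C/r^2.$$

Newton's theorem gives $g=g_r+w_r-c_r$, where

$$w_r(x)=\int\log_+\frac{|y|}{|x|}\,\eta_r(y)\,dy,\qquad Nc_r=\int w_r\le Cr^2.$$

The function $w_r$ is nonnegative and supported in $B_r$. For a configuration $y$ of $s$ points,

$$H(y)=H_r(y)+\frac12\sum_{i,l}g_r(y_i-y_l)-\frac s2g_r(0)-\binom s2c_r,\tag{S1}$$

where $H_r(y)=\sum_{i<l}(w_r+v)(y_i-y_l)\ge0$.

Put $\nu=\xi-dx$, $V_r=g*\chi_r*\xi$ and $U_r=g_r*\xi=V_r*\chi_r$. Integration by parts gives

$$\sum_{i,l}g_r(X_i-X_l)=\frac1{2\pi}\int|\nabla V_r|^2.\tag{S2}$$

**Lemma S1.** *For $p,r\ge1$ and all $z$, we have $\mathsf E\xi(B_r(z))^p+\mathsf E^0\xi(B_r(z))^p\le C_pr^{2p}$.*

*Proof.* The conditional density of $X_1$ given $X^!$ is $f\propto e^u$, where $u(x)=-\beta\sum_{i\ge2}\phi(x-X_i)$. Let $t\ge2$ exceed the range of $v$, and put $F=(u*\eta_t-u)(X_1)$. Jensen's inequality gives

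$$f\,e^{u*\eta_t-u}\le f*\eta_t.\tag{S3}$$

Thus $\mathsf E^0e^F=\mathsf Ee^F\le1$.

We have $\phi-\phi*\eta_t=w_t-c_t+v-v*\eta_t$. Also $w_t\ge\log t-C$ on $B_2$, and $v*\eta_t\le Ct^{-2}\mathbf 1_{B_{2t}}$. So under $\mathsf P^0$, with $C$ independent of $t$,

$$F/\beta\ge(\log t-C)\,\xi(B_2)-Ct^2-Ct^{-2}\xi(B_{2t}).\tag{S4}$$

Let $\mu=\{\pi^{-1}\mathsf E\xi(B_1)^{p+1}\}^{1/p}<\infty$. By the identity in (1), the $L^p(\mathsf P^0)$ norm of $\xi(B_2)$ is at least $\mu$. By (1), Hölder's inequality and a covering by unit discs, that of $\xi(B_{2t})$ is at most $Ct^2\mu$. Therefore

$$(\log t-C)\mu\le C_p+Ct^2+C\mu.$$

Fixing $t$ large gives $\mu\le C_p$. Covering and (1) now give the lemma. For this fixed $t$, (S3) and (S4) also give $\mathsf E|F|\le C$. ∎

**Lemma S2.** *We have $\mathsf EH(X)\ge-\frac N2(\log L+C)$, and $\mathsf E|\nabla V_r(0)|^2\le C$ for $1\le r\le L/20$.*

*Proof.* The first claim follows from (S1) and (S2) with $r=1$.

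Partition $\mathbb T$ into $N$ cells $I_i$ of unit area and bounded diameter. Place one uniform point in each cell, and label the points at random. This law has relative entropy $\log(N^N/N!)\le N$ with respect to the uniform law. Since $\int g=0$, its mean energy is at most

$$\frac N2\int v-\frac12\sum_i\int_{I_i}\int_{I_i}g(x-y)\,dx\,dy\le-\frac N2(\log L-C).$$

The Gibbs variational principle gives $\mathsf EH(X)\le-\frac N2(\log L-C)$. Now (S1), (S2) and translation invariance prove the second claim for $r=1$.

The function $g-g*\chi$ is a constant plus a fixed integrable function supported in $B_1$. Hence

$$|\nabla V_r(0)-(\nabla V_1*\chi_r)(0)|\le Cr^{-3}\xi(B_{2r}),\tag{S5}$$

and the general case follows from Lemma S1. ∎

Define $\ell(x)=1+\xi(B_3(x))$ and $M(x)=\ell(x)+|\nabla U_1(x)|$. Since $\sup_{B_1(y)}|\nabla U_1|\le C\int_{B_2(y)}|\nabla V_1|$, the two lemmas, (1) and Hölder's inequality give

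$$\mathsf E[\ell(x)M(y)]+\mathsf E^0[\ell(x)M(y)]\le C\qquad\text{for all }x,y.\tag{S6}$$

Call a positive function $\Theta$ a *weight* if $\Theta(y)\le C\Theta(y')$ whenever $|y-y'|\le3$. For a weight, $\xi(\Theta)+\int\Theta\le C\int\Theta\ell$.

**Lemma S3.** *Let $\Theta$ be a weight. If $h$ is $C^1$ and $|\nabla h|\le\Theta$, then $|\nu(h)|\le C\int\Theta M$. The same holds if these assumptions are imposed only outside a disc $B_1(x)$, provided $|h|\le\Theta$ on $B_2(x)$.*

*Proof.* In the first case, $\nu(h*\eta_1)=(2\pi)^{-1}\int\nabla h\cdot\nabla U_1$ and $|h-h*\eta_1|\le C\Theta$. In the second, a smooth cutoff splits $h$ into a function with gradient at most $C\Theta$ and a function bounded by $\Theta\mathbf 1_{B_2(x)}$. ∎

## S3. Proof of Proposition 1

Call a variable *negligible* if its expected absolute value under both $\mathsf P$ and $\mathsf P^0$ is at most $Ca^{-1}\log(2b/a)$. The only probabilistic input is (S6), so the centre $z$ is arbitrary.

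We first note that

$$|\psi(x)-\psi(y)|\le\frac{C|x-y|}{\langle x\rangle\langle y\rangle}.\tag{S7}$$

If $|x-y|\le\frac12\max(\langle x\rangle,\langle y\rangle)$, this follows from the bound on $D\psi$. Otherwise it follows from the bound on $\psi$. In particular $|\psi(x)-\psi(y)|\le|x-y|/2$.

*Step 1: Taylor expansion.* Define

$$k(x,y)=D^2\phi(x-y)[\psi(x)-\psi(y),\psi(x)-\psi(y)],\qquad k(x,x)=0.$$

By (S7),

$$H(T_\psi X)-H(X)=-G_\psi+\frac14\iint k\,d\xi\,d\xi+O\big(\xi(\langle\cdot\rangle^{-3})^2\big).$$

The error has mean $O(a^{-2})$ by (S6).

*Step 2: replacing $\xi$ by Lebesgue measure.* From (S7) and $\langle x\rangle\le\langle y\rangle+|x-y|$,

$$|k|\le\frac C{\langle x\rangle^2\langle y\rangle^2},\qquad|\nabla_yk|\le\frac C{\langle x\rangle^2\langle y\rangle^2}\Big(\frac1{\langle y\rangle}+\frac1{|x-y|}\Big).$$

Let $\zeta$ be a smooth cutoff at scale $b$, equal to one on $B_{2b}(z)$ and supported in $B_{3b}(z)$. The kernel $k$ is symmetric and vanishes when both arguments are outside $B_b(z)$. Therefore

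$$
\begin{aligned}
\iint k\,(d\xi\,d\xi-dx\,dy)={}&\int\zeta(x)\,\nu\big(k(x,\cdot)\zeta\big)\,\{\xi(dx)+dx\}\\
&+2\int\zeta(x)\,\nu\big(k(x,\cdot)(1-\zeta)\big)\,\xi(dx)+2\nu(h),
\end{aligned}
$$

where

$$h(x)=\zeta(x)\int k(x,y)\{1-\zeta(y)\}\,dy=-D^2(\phi*\zeta)(x)[\psi(x),\psi(x)].$$

By Lemma S3, the first two terms are bounded by

$$C\int_{B_{4b}(z)}\frac{\ell(x)}{\langle x\rangle^2}\int_{\mathbb T}\frac{M(y)}{\langle y\rangle^2}\Big(\frac1{\langle y\rangle}+\frac1{1+|x-y|}\Big)dy\,dx.$$

Without $M$, the inner integral is at most $C/a$, as one sees by splitting according to whether $|y-z|\le|y-x|$. So these terms are negligible by (S6).

On $B_b(z)$ we have $|D^2(\phi*\zeta)|\le C$ and $|D^3(\phi*\zeta)|\le C/b$, by placing one derivative on $\phi$ and the others on $\zeta$. Thus $|\nabla h|\le C\langle x\rangle^{-3}$, and $\nu(h)$ is negligible too.

*Step 3: the main term.* Put

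$$P_{st}(u)=\int\{\psi_s(y+u)-\psi_s(y)\}\{\psi_t(y+u)-\psi_t(y)\}\,dy,$$

where $s,t$ index components. This function is smooth and is $O(|u|^2)$, so two integrations by parts produce no boundary term at zero. They give

$$\iint k\,dx\,dy=\sum_{s,t}\int\phi\,\partial_s\partial_tP_{st}=2\iint\phi(x-y)\operatorname{div}\psi(x)\operatorname{div}\psi(y)\,dx\,dy.$$

The contribution of $v$ is at most $C\|\operatorname{div}\psi\|_2^2\le Ca^{-2}$. Hence the integral is $2\mathcal E(\psi)+O(a^{-2})$.

*Step 4: the Jacobian.* Since $\int\operatorname{div}\psi=0$,

$$\sum_i\log\det DT_\psi(X_i)=-\nu(\operatorname{div}\psi)+O\big(\xi(\langle\cdot\rangle^{-4})\big).$$

This is negligible by Lemma S3, which proves (3).

*Step 5: proof of (4).* If $\psi(z)=0$, then $|\psi(x)|\le C|x-z|\langle x\rangle^{-2}$. The left side of (4) therefore equals $\xi(h)+O(\xi(\langle\cdot\rangle^{-4}))$, where now $h(x)=-\psi(x)\cdot\nabla\phi(x-z)$ and $h(z)=0$.

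Lemma S3 applies with $\Theta(x)=C\langle x\rangle^{-2}(1+|x-z|)^{-1}$ and gives $\mathsf E^0|\nu(h)|\le C/a$. Finally, $\int h=\int\phi(x-z)\operatorname{div}\psi(x)\,dx$, and $v$ contributes $O(a^{-2})$. ∎

## S4. Proof of Proposition 2

Each $\psi_j$ is admissible with an absolute constant, vanishes at zero, and has divergence $\eta_{a_j}-\eta_{b_j}$. Linear combinations with bounded sum of absolute coefficients are also admissible, using the smallest inner radius and largest outer radius.

Since $(g_s*\eta_t)(0)=\log\{L/\max(s,t)\}+O(1)$, for $i<j$ we have

$$
\begin{gathered}
\mathcal E(\psi_j)=j+O(1),\qquad\int g\operatorname{div}\psi_j=j+O(1),\\
\mathcal E(\psi_i,\psi_j)=i+O(\log j),\qquad\mathcal E(\psi_j-\psi_i)\le C(j-i),
\end{gathered}\tag{S8}
$$

where $\mathcal E(\cdot,\cdot)$ is the associated bilinear form.

Put $W_j=\beta G_{\psi_j}$. Removing the point at zero adds $\beta$ times the left side of (4) to $\Lambda_{\psi_j}$, and removes one Jacobian factor. Thus

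$$|\Delta_j-\beta j/2-W_j|\le C+|R_{\psi_j}|+\beta|R'_{\psi_j}|,\tag{S9}$$

and the remainders have $\mathsf P^0$-mean $O(j^{-11})$.

*Proof of (i).* Let $\psi$ be any translate of $\psi_j$ with $\psi(0)=0$. By (2) and Jensen's inequality, $\mathsf E^0\Lambda_{\pm\psi/j}(X)\le Ca_j^{-2}$. Substituting (3) gives

$$|\mathsf E^0G_\psi|\le C.\tag{S10}$$

Together with (S9), this proves (i).

*Proof of (ii).* Let $s=\min\{1,\delta/(2\beta)\}$. If $W_j<-\delta j/2$ and $|R_{-s\psi_j}|\le1$, then $\Lambda_{-s\psi_j}(X)\ge s\delta j/4-C$. By (2), this has exponentially small probability. Markov's inequality for the remainders and (S9) give (ii).

*Proof of (iii).* By (S9) and a union bound, it suffices to consider $W_{j(t)}$. Fix $t_1,\dots,t_d\in(0,1]$ and real numbers $c_1,\dots,c_d$, and put $\psi=J^{-1/2}\sum_ic_i\psi_{j(t_i)}$. Then $\|\psi\|_2\le C$, the remainder $R_\psi$ tends to zero in probability, and

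$$\mathcal E(\psi)\to\sigma^2:=\sum_{i,l}c_ic_l\min(t_i,t_l).$$

Applying (2) and (3) to $\pm\psi$ shows that $G_\psi$, and hence $\Lambda_\psi(X)$, is tight.

The inverse of $T_\psi$ is $T_{\tilde\psi}$, where $\tilde\psi=-\psi\circ T_\psi^{-1}$. By the chain rule, $\tilde\psi$ is admissible with the same radii and a larger fixed constant. It vanishes at zero and has bounded $L^2$ norm. The same argument therefore shows that $\Lambda_{\tilde\psi}(X)$ is tight. A change of variables gives

$$\mathsf E^0\big[e^{\Lambda_\psi(X)};\Lambda_\psi(X)>t\big]=\det DT_\psi(0)\,\mathsf P^0\{\Lambda_{\tilde\psi}(X)<-t\},$$

so $e^{\Lambda_\psi(X)}$ is uniformly integrable.

This applies to $s\psi$ for every fixed real $s$. By (2) and (3), each subsequential limit $G$ of $G_\psi$ satisfies $\mathsf Ee^{s\beta G}=e^{\beta s^2\sigma^2/2}$. This identifies the finite-dimensional limits.

For tightness, consider the fields $\pm(\psi_j-\psi_i)/\sqrt{j-i}$ with $J^{1/3}\le i<j\le J$. Each has inner radius at least $J^4$, so its remainder has mean $O(J^{-3})$. The event $\Omega$ that all these remainders are at most one in absolute value has probability $1-O(1/J)$. By (2), (3) and (S8),

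$$\mathsf E^0\big[e^{|W_j-W_i|/\sqrt{j-i}};\Omega\big]\le C.$$

Thus $\mathsf E^0[(W_j-W_i)^4;\Omega]\le C(j-i)^2$. Kolmogorov's criterion, applied to the linear interpolation of $W_j\mathbf 1_\Omega/\sqrt J$, finishes the proof. ∎

## S5. Proof of Theorem 2: upper bounds

Fix $\varepsilon\in(0,1/20]$, and let $J$ be the largest integer with $r_J\le\varepsilon\sqrt{N/m}$. Then $J=\lambda/2+O(\log\lambda)$. For $\beta\le4$, put

$$\tau(u)=\Big(1-\frac\beta4\Big)\lambda+u\sqrt{\frac{\beta\lambda}2},\qquad\Phi_\beta(u)=\begin{cases}\Phi(u),&\beta<4,\\2\Phi(u)-1,&\beta=4,\end{cases}$$

with $u>0$ when $\beta=4$. Proposition 2(iii) implies

$$\mathsf P^0\Big\{\max_{J^{1/3}\le j\le J}(2j-\Delta_j)\le\tau(u)\Big\}\to\Phi_\beta(u).\tag{S11}$$

For $\beta<4$, the positive drift forces the maximizing index to be $J-O_{\mathsf P}(\sqrt J)$, so the limiting fluctuation is $-\mathsf B_1$. For $\beta=4$, use the reflection principle.

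### S5.1 The influence of distant trees

**Lemma S4.** *For all large $r\le L/20$, we have $\mathsf E\sup_{B_{8r}}|\nabla U_r|\le C/r$.*

*Proof.* For a unit vector $e$, the field $\psi=r\chi_re$ is admissible with $a=b=r$, and $\mathcal E(\psi)\le C$. By (2), $\mathsf E(\Lambda_{\pm\psi}(X))_+\le1$. Hence (3) gives $\mathsf E|G_\psi|\le C$.

Write $\approx$ when a difference is bounded in $L^1(\mathsf P)$. Using $|D\psi|\le Cr^{-2}$ and Lemmas S1 and S2,

$$G_\psi\approx\sum_i\psi(X_i)\cdot\nabla U_1(X_i)=\int\nabla V_1\cdot\{(\psi\xi)*\chi\}\approx\int(\psi\cdot\nabla V_1)(\xi*\chi).$$

The first error is at most $Cr^{-2}\sum_{X_i\in B_r}\xi(B_C(X_i))$. The second is at most $Cr^{-2}\int_{B_r}\ell|\nabla V_1|$.

Now $\xi*\chi=1-\Delta V_1/(2\pi)$, and

$$\int(\psi\cdot\nabla V_1)\Delta V_1=\int\Big\{\frac12\operatorname{div}\psi\,|\nabla V_1|^2-D\psi[\nabla V_1,\nabla V_1]\Big\}\approx0.$$

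It follows that $\int\psi\cdot\nabla V_1=r\,e\cdot(\nabla V_1*\chi_r)(0)$ is bounded in $L^1$. By (S5), $\mathsf E|\nabla V_r(0)|\le C/r$. To conclude, use $\sup_{B_{8r}}|\nabla U_r|\le Cr^{-2}\int_{B_{9r}}|\nabla V_r|$. ∎

Write $\Lambda_j(z,y)=\Lambda_{\psi_j(\cdot-z)}(y)$. Define $\Lambda_j^{\rm loc}(z,y)$ in the same way with $H_{r_j}$ in place of $H$, and put $D_j(z,y)=\sum_i|\psi_j(y_i-z)|$. Both $\Lambda_j^{\rm loc}$ and $D_j$ depend only on the points in $B_{2r_j}(z)$. Expanding the quadratic term of (S1) gives

$$|\Lambda_j-\Lambda_j^{\rm loc}|\le CD_j\sup_{B_{b_j}(z)}\Big|\sum_i\nabla g_{r_j}(\cdot-y_i)\Big|+CD_j^2r_j^{-2}.\tag{S12}$$

### S5.2 The search rule

Choose thresholds $t_j$ and a large index $j_0$, so that $r_{j+1}\le3r_j$ for $j\ge j_0$. Define the candidate set

$$\mathcal C(y)=\big\{z:\Lambda_j^{\rm loc}(z,y)\ge t_j\text{ and }D_j(z,y)\le r_jj^{-6}\text{ for all }j_0\le j\le J\big\}.$$

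Under $\mathsf P^0$, let $\Omega_j$ be the event that

$$\sup_{B_{7r_j}}|\nabla U_{r_j}|\le\frac{j^6}{r_j},\qquad\int_{B_{6r_j}}e^{\Lambda_j(z,X)}dz\le j^6r_j^2,\qquad D_j(0,X^!)\le r_jj^{-6}.$$

Under $\mathsf P$, the first two conditions fail with probability $O(j^{-6})$, even when the radii are increased by one. This follows from Lemma S4, (2) and Markov's inequality. Formula (1) and the Cauchy–Schwarz inequality turn this into $O(j^{-3})$ under $\mathsf P^0$. Also $\mathsf E^0D_j(0,X^!)\le Cb_j=Cr_jj^{-12}$. Hence $\mathsf P^0(\Omega_j^c)\le Cj^{-3}$.

On $\bigcap_j\Omega_j$, inequality (S12) has two consequences.

First, $0\in\mathcal C(X^!)$ whenever $\Delta_j\ge t_j+C_1$ for all $j$, where $C_1$ is a constant. Here we use that deleting one point changes $\nabla U_{r_j}$ by at most $C/r_j$.

Second, suppose $z\in\mathcal C(X^!)$ and $2r_j<|z|\le6r_j$. The $j$th test at $z$ is the same for $X^!$ and $X$, so $\Lambda_j(z,X)\ge t_j-C$. Such points occupy area at most $Cj^6r_j^2e^{-t_j}$. The annuli cover $B_{3r_J}\setminus B_{2r_{j_0}}$, and therefore

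$$|\mathcal C(X^!)\cap B_{3r_J}|\le\Sigma:=4\pi r_{j_0}^2+C\sum_{j=j_0}^Jj^{54}e^{2j-t_j}.\tag{S13}$$

Now partition $\mathbb T$ into equal squares with side in $[r_J,2r_J]$, and let $Y$ be the observed configuration. In each square, search $\mathcal C(Y)$ if its area there is at most $\Sigma$, and search nothing otherwise. This rule always satisfies

$$|A|\le\Sigma N/r_J^2\le9\varepsilon^{-2}\Sigma m.$$

It finds $X_1$ if $X_1\in\mathcal C(Y)$ and $|\mathcal C(Y)\cap B_{3r_J}(X_1)|\le\Sigma$. This event is translation invariant, so we may evaluate it under $\mathsf P^0$.

The probability that another missing tree lies in $B_{5r_J}$ is at most $(m/N)\mathsf E^0\xi(B_{5r_J})\le C\varepsilon^2$. If none does, $\mathcal C(Y)$ and $\mathcal C(X^!)$ agree on $B_{3r_J}$. The yield is thus at least

$$\mathsf P^0\{\Delta_j\ge t_j+C_1\text{ for }j_0\le j\le J\}-Cj_0^{-2}-C\varepsilon^2.\tag{S14}$$

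*The case $\beta>4$.* Take $t_j=(1+\beta/4)j$, whose slope lies strictly between $2$ and $\beta/2$. By Proposition 2(ii), (S14) exceeds $\theta$ for a large fixed $j_0$ and small fixed $\varepsilon$. The sum in (S13) is bounded, so $\limsup\alpha_\theta<\infty$.

*The case $\beta\le4$.* Choose $u$ with $\Phi_\beta(u)>\theta$. Take $j_0=\lceil J^{1/3}\rceil$ and $t_j=2j-\tau(u)-C_1$. For small $\varepsilon$, (S11) and (S14) show that the yield eventually exceeds $\theta$. By (S13),

$$\log\alpha_\theta\le\tau(u)+O(\lambda^{1/3}).$$

Letting $u$ decrease to $\Phi_\beta^{-1}(\theta)$ proves the upper bounds. ∎

## S6. Proof of Theorem 2: lower bounds

Keep the notation of Section S5, with $\varepsilon=1/20$. We first reduce to rules that spread their effort over the forest.

**Lemma S5.** *Suppose $|A|\le\alpha m$, and let $s\ge1$. There is a rule $A'\subset A$ whose yield is smaller by at most $Cs^{-1/2}$, and whose area in every disc of radius $\sqrt{N/m}$ is at most $Cs\alpha$.*

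*Proof.* Divide $\mathbb T$ into $\lceil\sqrt m\rceil^2$ equal squares. Discard those in which $A$ has area above $s\alpha$. There are at most $m/s$ of them. If $n_Q$ counts the missing trees in a square $Q$, then Lemma S1 gives

$$\mathsf En_Q^2\le\frac mN\mathsf E\xi(Q)+\frac{m^2}{N^2}\mathsf E\xi(Q)^2\le C.$$

By the Cauchy–Schwarz inequality, the loss of yield is at most $m^{-1}\{(m/s)\,\mathsf E\sum_Qn_Q^2\}^{1/2}\le Cs^{-1/2}$. ∎

### S6.1 Contraction removes the information about the location

Fix a large $j\le J$, and write $\psi=\psi_j$, $b=b_j$, $r=r_j$ and $T=T_\psi$. The conditional density of $X^!$ given $X_1=x$ is $p_x(Y)=e^{-\beta H(x,Y)}/Z$, where $Z$ does not depend on $x$. Define

$$\bar T_y=\mathrm{id}+\psi(\cdot-y),\qquad\bar p_y(Y)=p_y(\bar T_yY)\prod_i\det D\bar T_y(Y_i).$$

Then $\bar p_y$ is the probability density of a forest from which a tree at $y$ has been removed and which has then been contracted towards $y$. Fix $y_0$ with $|y_0|=3r$, and let $\kappa=\eta_r(\cdot-y_0)$.

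**Lemma S6.** *If $y$ has density $\kappa$ and is independent of $X$, then*

$$\mathsf E^0\left|\log\frac{p_0(X^!)}{\bar p_y(X^!)}-\Delta_j\right|\le C\log j.$$

*Proof.* Denote the logarithm by $I$. The discs $B_b$ and $B_b(y)$ are at distance at least $r$. Put $D=D_j(0,X^!)$ and $D'=D_j(y,X^!)$. By Lemma S1, both have $L^2(\mathsf P^0)$ norm at most $Cb$.

We first bound the mean of $I$. With all sums over $i\ge2$,

$$I=-\Lambda_{-\psi(\cdot-y)}(X)+\beta(I_1-I_2+I_3),$$

where

$$
\begin{aligned}
I_1&=\sum\{\phi(\bar T_yX_i-y)-\phi(X_i-y)\},\\
I_2&=\sum\{\phi(\bar T_yX_i)-\phi(X_i)\},\\
I_3&=\sum\{\phi(X_i-y)-\phi(X_i)\}.
\end{aligned}
$$

By (3), (S8) and (S10), the term $-\Lambda_{-\psi(\cdot-y)}(X)$ has mean $\beta j/2+O(1)$. By (4), $\mathsf E^0I_1=-j+O(1)$. Also $|I_2|\le CD'/r$.

For $I_3$, Lemma S2 gives $\mathsf E^0\sum\phi(X_i)=2\mathsf EH(X)/N\ge-\log L-C$. Since $g_r$ is positive definite, (S2) and Lemma S2 give

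$$
\begin{aligned}
\mathsf E^0\sum g(X_i-y)&=\frac1N\mathsf E\sum_{i,l=1}^Ng_r(X_i-X_l-y_0)-g_r(y_0)\\
&\le\frac1{2\pi}\mathsf E|\nabla V_r(0)|^2-g_r(y_0)\le C-\log(L/r).
\end{aligned}
$$

Moreover, $\mathsf E^0\sum v(X_i-y)\le Cr^{-2}\mathsf E^0\xi(B_{5r})\le C$. Hence $\mathsf E^0I_3\le\log r+C=j+O(\log j)$, and

$$\mathsf E^0I\le\beta j/2+C\log j.\tag{S15}$$

Next consider the probability density $\tilde p_y(Y)=\bar p_y(TY)\prod_i\det DT(Y_i)$. The maps $T$ and $\bar T_y$ act on disjoint discs. So at $Y=X^!$,

$$\log\frac{\tilde p_y(Y)}{\bar p_y(Y)}=\beta\{H(y,\bar T_yY)-H(y,\bar T_yTY)\}+\sum_i\log\det DT(Y_i).$$

This differs from $\Delta_j$ only through the interaction of points in $B_b$ with $y$ and with the displaced points in $B_b(y)$. The difference is at most $C(D/r+DD'/r^2)$, which has bounded mean.

Consequently $\Gamma=\log\{p_0(X^!)/\tilde p_y(X^!)\}$ equals $I-\Delta_j$ up to an error bounded in $L^1$. By (S15) and Proposition 2(i), $\mathsf E^0\Gamma\le C\log j$. Since $\tilde p_y$ is a probability density, $\mathsf E^0\Gamma_-\le\mathsf E^0e^{-\Gamma}\le1$. Thus $\mathsf E^0|\Gamma|\le C\log j$. ∎

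### S6.2 Conclusion

*The case $\beta\le4$.* Consider any rule with $|A|\le\alpha m$, where $\log\alpha=\tau(u)$. Apply Lemma S5 with $s=\lambda$, which costs $o(1)$ in yield. The rule $A'$ is a function of $X^!$.

Under $\mathsf P$, the point $X_1$ is uniform. Let $y-X_1$ have density $\kappa$, independently of $X$. For every real $t$,

$$
\begin{aligned}
&\mathsf P\{X_1\in A',\ p_{X_1}(X^!)\le e^t\bar p_y(X^!)\}\\
&\qquad\le\frac{e^t}N\iint\bar p_y(Y)\int_{A'(Y)}\kappa(y-x)\,dx\,dY\,dy\le Ce^t\lambda\alpha r_j^{-2}.
\end{aligned}
$$

For $t=2j-\log\alpha-2\log\lambda$, this is at most $C/\lambda$.

Interpret $\Delta_j$ as centred at $X_1$. By translation invariance, Lemma S6 and Markov's inequality,

$$\mathsf P\{X_1\in A',\ 2j-\Delta_j>\tau(u)+\lambda^{1/4}\}\to0,\tag{S16}$$

uniformly over the rules and over $J^{1/3}\le j\le J$.

If $\beta<4$, use (S16) with $j=J$. By Proposition 2(iii), the yield is at most $\Phi(u)+o(1)$.

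If $\beta=4$, use (S16) with $j=\lfloor Ji/d\rfloor$ for $i=1,\dots,d$. The yield is at most

$$\mathsf P\Big\{\max_{1\le i\le d}(-\mathsf B_{i/d})\le u\Big\}+o(1).$$

As $d\to\infty$, this probability tends to $2\Phi(u)-1$.

In both cases, $\Phi_\beta(u)<\theta$ implies $\log\alpha_\theta\ge\tau(u)$ eventually. Together with Section S5, this proves (i) and (ii).

*The case $\beta>4$.* Let $t$, $f$ and $F$ be as fixed in the proof of Lemma S1. For the rule $A'$ of Lemma S5 and any $c>0$, (S3) gives

$$\mathsf P(X_1\in A',\,F\ge-c)\le e^c\,\mathsf E\int_{A'}f*\eta_t=e^c\,\mathsf E(\mathbf 1_{A'}*\eta_t)(X_1)\le Ce^cs\alpha.$$

Since $\mathsf E|F|\le C$, a rule with yield at least $\theta$ must satisfy

$$\theta\le Cs^{-1/2}+C/c+Ce^cs\alpha.$$

Choosing $s$ and $c$ large in terms of $\theta$ bounds $\alpha$ away from zero. This completes the proof of (iii). ∎
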